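# Price-Free Large-Scale Multi-Agent Planning: Fast Mixing of Noisy Best Response with Softened Convex Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Large teams of agents that share resources can be coordinated near-optimally by Lagrangian prices when each agent has limited influence. Noisy best response, or log-linear learning, needs no prices, but its general convergence bounds are exponential in the number $n$ of agents. We study it for agents with finite plan sets and a convex cost of total consumption, when one agent can move that total by Euclidean distance at most $\rho$. We prove three results. (a) If the cost is softened by Gaussian averaging at radius $C\rho\sqrt{\ln n}$, each single-agent update multiplies the relative entropy to equilibrium by at most $1-1/(2n)$. This holds at every temperature and for any number of resources. (b) Convex quadratic costs need no softening if inverse temperature times curvature times $\rho^2$ is at most $c/\ln n$. (c) Both thresholds are sharp up to constant factors: beyond them, mixing can take $e^{\Omega(\sqrt n)}$ updates. The proof also shows that, in any dimension, a sum of $n$ independent random vectors with supports of diameter at most one becomes exactly log-concave after adding Gaussian noise of covariance $C\ln n\cdot I$.**

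## I. Introduction

Gordon et al. [1] showed that an *influence limit* makes large planning problems tractable. Their algorithm has a master that adjusts resource prices, followed by averaging and randomized rounding. It reaches error $O(1/\sqrt n)$ with order $n$ calls to each agent's planner. They contrast it with methods in which agents simply adapt their plans to one another, which performed comparably in their experiments but carry no guarantee.

This paper asks whether an influence limit is enough to make such direct adaptation work. The standard rule of this kind is *log-linear learning* [2], [3], in which one agent at a time draws a noisy best response to the others. Its equilibrium distribution is near-optimal at low temperature. Unfortunately, general criteria for reaching equilibrium quickly require high temperature, because they bound the interaction of an agent with *all the others together*.

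We show that for softened convex costs, and for convex quadratic costs, it suffices to bound the effect of *one* agent. Our contributions are:

- (a) a mixing theorem for heterogeneous agents and arbitrary softened convex costs (Theorem 1);
- (b) versions for unsoftened costs under stated limits on the temperature (Theorem 2);
- (c) planning guarantees that need no prices, averaging or rounding (Theorem 3);
- (d) instances showing that the softening radius and the quadratic threshold have the right order (Theorem 4).

For example, take the scaling of [1] with bounded numbers of resources and plans per agent. Then $O(\ln n)$ updates per agent give error $O(\sqrt{\ln n/n})$ for Lipschitz costs, using softening. They give error $O(\ln n/n)$ for smooth costs, without softening.

## II. Background: Log-Linear Learning

Let $W$ be a real objective on $X_1\times\dots\times X_n$, where $n\ge2$ and $|X_i|\le K$ for some $K\ge2$. Fix an inverse temperature $\beta>0$ and let $\pi(x)\propto e^{\beta W(x)}$. One update picks an agent $i$ uniformly and redraws $x_i$ from $\pi(\cdot\mid x_{-i})$. This chain is also called Glauber dynamics.

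We say that $\pi$ *factorizes with constant $A$* if every distribution $\nu$ satisfies

$$\mathrm{KL}(\nu\|\pi)\le A\sum_{i}\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot\mid x_{-i})\,\|\,\pi(\cdot\mid x_{-i})\big).\tag{1}$$

By the chain rule, updating agent $i$ lowers $\mathrm{KL}(\nu\|\pi)$ by the $i$th summand. By convexity of KL, a random update therefore multiplies it by at most $1-1/(An)$.

Put $H=n\ln K$ and $\Delta_W=\max W-W(x^0)$, where $x^0$ is the initial plan. If $\nu_T$ is the law of the plan $x^T$ after $T$ updates, then (1) implies

$$\mathrm{KL}(\nu_T\|\pi)\le e^{-T/(An)}(\beta\Delta_W+H),\tag{2}$$

$$\max W-\mathbb E\,W(x^T)\le 2H/\beta+e^{-T/(An)}\Delta_W.\tag{3}$$

Both follow from $\mathrm{KL}(\nu\|\pi)=\ln\sum_xe^{\beta W(x)}-\beta\mathbb E_\nu W-\mathrm{entropy}(\nu)$. The first term lies in $[\beta\max W,\ \beta\max W+H]$, and the entropy lies in $[0,H]$.

If $A$ is constant and $\beta\Delta_W+H$ is polynomial in $n$, Pinsker's inequality gives mixing in $O(n\ln n)$ updates. That many are needed just to select every agent once.

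## III. Illustrative Domain

Consider a theme park with one ride and an even number $n$ of patrons. Each rider adds $1/n$ to the load $y$, and overcrowding costs $2\max(0,y-1/2)$. Half the patrons value the ride at $1/n$. The others value it at $\alpha/n$, with $0<\alpha<1$.

Suppose that the second group holds all the seats. The team loses if one more patron boards, and it loses if one rider leaves. Exact best response is stuck at value $\alpha/2$, although the optimum is $1/2$. An influence limit and a convex cost thus allow arbitrarily bad local optima. The question is how quickly noise escapes them when there are many resources and all patrons differ.

## IV. Multi-Agent Planning Problem

### A. Factored Structure

Plan $x_i\in X_i$ earns utility $c_i(x_i)$ and consumes $\ell_i(x_i)\in\mathbb R^m$. The team maximizes

$$V(x)=\sum_i c_i(x_i)-f(y(x)),\qquad y(x)=\sum_i\ell_i(x_i).$$

The cost $f:\mathbb R^m\to\mathbb R\cup\{\infty\}$ is closed and convex, and its domain has nonempty interior. This includes the hinge losses and hard capacities of [1]. We write $V^*$ for the optimum over actual joint plans.

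### B. Influence Limit

With $|\cdot|$ the Euclidean norm, we assume for some $\rho>0$ that

$$|\ell_i(x_i)-\ell_i(x_i')|\le\rho\qquad\text{for all }i\text{ and all }x_i,x_i'\in X_i.\tag{4}$$

The resource limit in [1] implies (4) with $\rho=U/n$, where $U$ absorbs the norm of the optimal consumption vector. We need no bound on utilities and no condition number. Throughout, $c_0>0$ is a sufficiently small absolute constant, and

$$\delta=c_0/\ln n,\qquad \eta=7\delta,\qquad s=\rho/\sqrt\delta.\tag{5}$$

## V. Softened Log-Linear Learning

### A. Softening

Let $g$ be a standard Gaussian vector in $\mathbb R^m$. The *softened cost* at radius $s$ is

$$f_s(y)=-\frac1\beta\ln\mathbb E\,e^{-\beta f(y+sg)}.$$

It is finite everywhere. Let $V_s$ denote $V$ with $f_s$ in place of $f$.

If $f$ is a sum of piecewise linear costs of single resources, then $f_s$ is also separable. Its terms have closed forms involving the normal distribution function. If $f$ is $G$-Lipschitz, then

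$$f-\tfrac12\beta s^2G^2\ \le\ f_s\ \le\ f+sG\sqrt m.\tag{6}$$

For the left inequality, bound $f$ below by a tangent at $y$. For the right one, use Jensen's inequality.

### B. Algorithm

```
Inputs: c_i, ℓ_i, f_s, β, T, initial plan x        Output: x
y ← Σ_i ℓ_i(x_i)
repeat T times
    pick an agent i uniformly at random
    y ← y − ℓ_i(x_i)
    draw x_i ∈ X_i with probability ∝ exp(β[c_i(x_i) − f_s(y + ℓ_i(x_i))])
    y ← y + ℓ_i(x_i)
```

Figure 1. Softened log-linear learning

The agents share only the running total $y$, and each holds one executable plan at all times. Unlike in [1], updates are sequential, and the local subroutine samples a plan instead of maximizing.

## VI. Theoretical Results

The analysis has three parts. First, for binary agents with no utilities and a quadratic cost, a Fourier transform expresses variances through a product of cosines. Lemmas 1 and 2 control the negative values of that product. Second, Lemmas 3 and 4 extend the resulting variance bound to arbitrary agents and arbitrary softened convex costs. Third, Theorem 1 converts the variance bound into (1).

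We use three standard facts.

- **Gaussian shift.** $\mathbb E[e^{\langle\theta,g\rangle}\psi(g)]=e^{|\theta|^2/2}\,\mathbb E\,\psi(g+\theta)$.
- **Prékopa's theorem** [4]. Integrating out some variables of a log-concave function leaves a log-concave function.
- **The Brascamp–Lieb inequality** [5]. Suppose $z$ has density proportional to $e^{-\Phi}$, where $\Phi$ is $C^2$ and $\nabla^2\Phi\succ0$. Then $\operatorname{Var}\varphi(z)\le\mathbb E\langle\nabla\varphi,(\nabla^2\Phi)^{-1}\nabla\varphi\rangle$ for bounded smooth $\varphi$.

The letter $C$ denotes absolute constants that, within the proofs, do not depend on $c_0$.

### A. A Product of Cosines

Fix $v_1,\dots,v_n\in\mathbb R^m$ with $|v_i|^2\le\delta$. Put $t_i=\langle v_i,g\rangle$ and $\varepsilon=e^{-1/(200\delta)}=n^{-1/(200c_0)}$. We take $c_0$ small enough that $n\varepsilon\le1/100$ and $\delta\le1/14$.

Let $\chi(t)=\cos t$ for $|t|\le\pi/2$, and $\chi(t)=0$ otherwise. This function is even and log-concave, and $|\cos t|=\sum_{k\in\mathbb Z}\chi(t+\pi k)$.

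**Lemma 1:** For every $a\in\mathbb R^n$,

$$\mathbb E\prod_i|\cos(t_i+a_i)|\le(1+6\varepsilon)^n\,\mathbb E\prod_i\chi(t_i).$$

The same bound holds for products over any subset of the indices.

The right side can be exponentially small, so a union bound over the events $|t_i|>\pi/2$ would not suffice.

*Proof:* Let $R_0(a)=\mathbb E\prod_i\chi(t_i+a_i)$, and let $R_j(a_{j+1},\dots,a_n)$ be its supremum over $a_1,\dots,a_j$. By Prékopa's theorem $R_0$ is log-concave. It is also even, so $R_n=R_0(0)$. The left side of the lemma equals $\sum_{k\in\mathbb Z^n}R_0(a+\pi k)$. Summing one coordinate at a time, it suffices to prove

$$\sum_{k\in\mathbb Z}R_{j-1}(a_j+\pi k,a_{j+1},\dots,a_n)\le(1+6\varepsilon)\,R_j(a_{j+1},\dots,a_n).\tag{7}$$

Fix $a_{j+1},\dots,a_n$. For $r=(a_1,\dots,a_{j-1})$, put

$$w_r=\prod_{i\ne j}\chi(t_i+a_i),\qquad Q=\sup_r\mathbb E\,w_r.$$

We may assume $Q>0$, since otherwise both sides of (7) vanish. A Gaussian shift gives

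$$\mathbb E[e^{\lambda t_j}w_r]=e^{\lambda^2|v_j|^2/2}\;\mathbb E\prod_{i\ne j}\chi\big(t_i+a_i+\lambda\langle v_i,v_j\rangle\big).$$

The logarithm of the last expectation is jointly concave in $(\lambda,r)$. Its supremum over $r$ is thus a concave function of $\lambda$. This function is finite everywhere and equals $\ln Q$ at $0$. Let $\tau$ be a supergradient there. Then

$$\mathbb E[e^{\lambda(t_j-\tau)}w_r]\le Qe^{\delta\lambda^2/2}\qquad\text{for all }\lambda\text{ and }r.$$

The center $\tau$ is the same for every $r$. Chernoff's bound gives, for either sign and every integer $k\ge1$,

$$\mathbb E\big[w_r\mathbf 1\{\pm(t_j-\tau)\ge k/10\}\big]\le Q\varepsilon^{k^2}.\tag{8}$$

Using the shift $-\tau$ in coordinate $j$ shows that $R_j\ge\cos(0.1)(1-2\varepsilon)Q\ge Q/2$.

By periodicity, assume that $d=a_j+\tau$ lies in $[-\pi/2,\pi/2]$. Term $k$ of (7) is

$$\sup_r\mathbb E\big[w_r\,\chi(t_j-\tau+d+\pi k)\big].$$

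*Case 1: $|d|\le\pi/2-0.1$.* For $k\ne0$, the integrand vanishes unless $-\operatorname{sign}(k)(t_j-\tau)\ge|k|/10$. By (8), these terms sum to at most $3\varepsilon Q\le6\varepsilon R_j$. The term $k=0$ is at most $R_j$.

*Case 2: $d>\pi/2-0.1$.* The terms with $k\notin\{0,-1\}$ again sum to at most $3\varepsilon Q$. For $k\in\{0,-1\}$, the factor $\chi$ is at most $0.2$ whenever $|t_j-\tau|\le0.1$. Each of these two terms is thus at most $(0.2+2\varepsilon)Q$. The total is at most $(0.4+7\varepsilon)Q\le Q/2\le R_j$.

The case $d<-\pi/2+0.1$ is symmetric. ■

**Lemma 2:** Let $Y=\sum_i\sigma_iv_i$, where $\sigma\in\{-1,1\}^n$ has probability proportional to $e^{-|Y|^2/2}$. For all $\theta\in\mathbb R^m$ and $u\in\mathbb R^n$, the variable $S=\langle\theta,Y\rangle+\langle u,\sigma\rangle$ satisfies

$$\mathbb E_\sigma S^2\le|\theta|^2+(1+\eta)|u|^2.$$

*Proof:* For an index set $I$ with $|I|\le2$, define

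$$P_I=\prod_{i\notin I}\cos t_i,\qquad\chi_I=\prod_{i\notin I}\chi(t_i),\qquad M_I=\mathbb E\chi_I.$$

Write $P=P_\emptyset$ and $M=M_\emptyset>0$. Let $B$ be the event $\max_j|t_j|>\pi/4$.

*Step 1: $B$ contributes little.* View $\chi_I$ as a function of $g$. The map $\zeta\mapsto\mathbb E\chi_I(g+\zeta)$ is even and log-concave, so it is largest at $0$. A Gaussian shift then gives $\mathbb E[e^{\lambda t_j}\chi_I]\le e^{\delta\lambda^2/2}M_I$ for all $j$ and $\lambda$. Hence

$$\mathbb E[t_j^2\chi_I]\le\delta M_I,\qquad\mathbb E[\chi_I\mathbf 1_B]\le2n\varepsilon M_I.\tag{9}$$

Since $\prod_{i\in I}\chi(t_i)\ge1-\frac12\sum_{i\in I}t_i^2$, we also have $M\ge(1-\delta)M_I$.

Lemma 1 gives $\mathbb E|P_I-\chi_I|=\mathbb E|P_I|-M_I\le12n\varepsilon M_I$. Therefore

$$\mathbb EP\ge M/2,\qquad\mathbb E[|P_I|\mathbf 1_B]\le Cn\varepsilon M.$$

For a unit vector $\zeta$, a Gaussian shift and Lemma 1 give $\mathbb E[\cosh\langle\zeta,g\rangle\,|P_I|]\le CM$. This bounds the second and fourth moments of $\langle\zeta,g\rangle$ against the weight $|P_I|$. By Cauchy–Schwarz,

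$$\mathbb E\big[|\langle\theta,g\rangle|^k\,|P_I|\,\mathbf 1_B\big]\le C\sqrt{n\varepsilon}\,M\,|\theta|^k\qquad(k=0,1,2).\tag{10}$$

*Step 2: Fourier representation.* Write $e^{-|Y|^2/2}$ as the characteristic function of $g$ at $Y$, sum over $\sigma$, and shift $g$. This gives

$$Z(r):=2^{-n}\sum_\sigma e^{-|Y|^2/2}\cos(rS)=\mathbb E\Big[e^{r\langle\theta,g\rangle-r^2|\theta|^2/2}\prod_i\cos(t_i+ru_i)\Big].$$

Differentiating twice,

$$\mathbb E_\sigma S^2=-\frac{Z''(0)}{Z(0)}=|\theta|^2+|u|^2-\frac{\mathbb ED}{\mathbb EP},$$

where

$$D=\langle\theta,g\rangle^2P-2\langle\theta,g\rangle\sum_iu_i\sin t_i\,P_{\{i\}}+\sum_{i\ne j}u_iu_j\sin t_i\sin t_j\,P_{\{i,j\}}.$$

Outside $B$ we have $P=\chi_\emptyset>0$ and $\tan^2t_i\le2t_i^2$. There,

$$D=P\Big[\Big(\langle\theta,g\rangle-\sum_iu_i\tan t_i\Big)^2-\sum_iu_i^2\tan^2t_i\Big]\ge-2\chi_\emptyset\sum_iu_i^2t_i^2.$$

By (9), $\mathbb E[D\mathbf 1_{B^c}]\ge-2\delta M|u|^2$. By (10),

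$$\mathbb E[|D|\mathbf 1_B]\le C\sqrt{n\varepsilon}\,M\Big(|\theta|+\sum_i|u_i|\Big)^2\le Cn^{3/2}\sqrt\varepsilon\,M\,(|\theta|^2+|u|^2).$$

Put $\gamma=\delta/n$. For small $c_0$, we have $2Cn^{3/2}\sqrt\varepsilon\le\gamma$ for every $n\ge2$. Thus

$$\mathbb E_\sigma S^2\le(1+\gamma)|\theta|^2+(1+5\delta)|u|^2.\tag{11}$$

*Step 3: removing $\gamma$.* Replacing $\theta$ by $(1-\gamma)\theta$ and $u_i$ by $u_i'=u_i+\gamma\langle\theta,v_i\rangle$ leaves $S$ unchanged. Moreover,

$$|u'|^2\le(1+\delta)|u|^2+(1+1/\delta)\gamma^2n\delta|\theta|^2\le(1+\delta)|u|^2+2\delta\gamma|\theta|^2.$$

Apply (11) to this new pair. The coefficient of $|\theta|^2$ becomes at most $1-\gamma+2\delta\gamma(1+5\delta)\le1$. The coefficient of $|u|^2$ becomes at most $(1+5\delta)(1+\delta)\le1+\eta$. ■

### B. Variance Bounds

In this subsection we measure consumption in units of $s$. Each set $\ell_i(X_i)$ then has diameter at most $\sqrt\delta$. Let $\mu(x)=\prod_i\mu_i(x_i)$ be any positive product weight. For $z\in\mathbb R^m$, define

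$$\pi_z(x)=\frac{\mu(x)\,e^{-|y(x)-z|^2/2}}{p(z)},$$

where $p(z)$ is the normalizing sum. A subscript $z$ denotes moments under $\pi_z$. Direct differentiation gives

$$-\nabla^2\ln p(z)=I-\operatorname{Cov}_z(y).\tag{12}$$

**Lemma 3:** For all $z,\theta\in\mathbb R^m$ and all functions $u_i:X_i\to\mathbb R$,

$$\operatorname{Var}_z\Big(\langle\theta,y\rangle+\sum_iu_i\Big)\le|\theta|^2+(1+\eta)\sum_i\operatorname{Var}_z u_i.$$

*Proof:* Draw $x,x'$ independently from $\pi_z$. Any function $\varphi$ has variance $\mathbb E[(\varphi(x)-\varphi(x'))^2]/2$.

Condition on all the unordered pairs $\{x_i,x_i'\}=\{x_i^+,x_i^-\}$. Let $\sigma_i=\pm1$ record which member is $x_i$, using an independent fair sign if they coincide. Put

$$v_i=\frac{\ell_i(x_i^+)-\ell_i(x_i^-)}{\sqrt2},\qquad\tilde u_i=\frac{u_i(x_i^+)-u_i(x_i^-)}{\sqrt2}.$$

The conditioning fixes both $\mu(x)\mu(x')$ and $y(x)+y(x')$. Also, $(y(x)-y(x'))/\sqrt2=\sum_i\sigma_iv_i$. By the parallelogram identity, the conditional law of $\sigma$ is exactly the law in Lemma 2.

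That lemma bounds the required variance by $|\theta|^2+(1+\eta)\sum_i\mathbb E\tilde u_i^2$. Finally, $\mathbb E\tilde u_i^2=\operatorname{Var}_zu_i$. ■

In the present units, the equilibrium of Fig. 1 has the form

$$\pi(x)\propto\mu(x)\int e^{-F(z)-|y(x)-z|^2/2}\,dz,\tag{13}$$

with $\mu_i=e^{\beta c_i}$ and the convex function $F(z)=\beta f(sz)$.

**Lemma 4:** Every distribution of the form (13) satisfies, for all functions $u_i:X_i\to\mathbb R$,

$$\operatorname{Var}_\pi\Big(\sum_iu_i\Big)\le(1+\eta)\sum_i\operatorname{Var}_\pi u_i.$$

*Proof:* We may assume that $F$ is smooth and $\nabla^2F\succ0$. Indeed, $F$ is a pointwise limit of such functions with a common affine minorant: mollify its Moreau envelopes and add a vanishing quadratic. The corresponding distributions (13) converge by dominated convergence.

Regard the integrand of (13), including $\mu(x)$, as a joint law of $(x,z)$. Given $z$, the plan has law $\pi_z$. The marginal density of $z$ is proportional to $e^{-\Phi}$, where $\Phi=F-\ln p$. By (12) and Lemma 3 with $u=0$,

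$$\Lambda:=\nabla^2\Phi\ \succ\ I-\operatorname{Cov}_z(y)\ \succeq\ 0.$$

Put $S=\sum_iu_i$ and $b=\nabla_z\mathbb E_zS=\operatorname{Cov}_z(y,S)$. Lemma 3 says that

$$\operatorname{Var}_zS+2\langle\theta,b\rangle-\big\langle\theta,(I-\operatorname{Cov}_z(y))\theta\big\rangle\le(1+\eta)\sum_i\operatorname{Var}_zu_i.$$

At $\theta=\Lambda^{-1}b$, the left side is at least $\operatorname{Var}_zS+\langle b,\Lambda^{-1}b\rangle$. The law of total variance and the Brascamp–Lieb inequality now give

$$\operatorname{Var}_\pi S\le\mathbb E\big[\operatorname{Var}_zS+\langle b,\Lambda^{-1}b\rangle\big]\le(1+\eta)\sum_i\mathbb E\operatorname{Var}_zu_i\le(1+\eta)\sum_i\operatorname{Var}_\pi u_i.\quad■$$

Lemma 3 also gives an analogue for distributions of the Shapley–Folkman principle that sums of many small sets are nearly convex.

**Corollary 1:** Let $Y_1,\dots,Y_n$ be independent random vectors in $\mathbb R^m$, each supported on a set of diameter at most $\rho$. With $s$ as in (5) and $g$ independent of them, $Y_1+\dots+Y_n+sg$ has a log-concave density.

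*Proof:* For finite supports, the density in units of $s$ is proportional to $p$. Apply (12) and Lemma 3 with $u=0$. In general, approximate each law weakly by finitely supported laws on the same set. The densities converge pointwise, which preserves log-concavity. ■

### C. Convergence

**Theorem 1:** Assume the model of Section IV, with $s$ as in (5). For every $\beta>0$ and every $m$, the distribution $\pi\propto e^{\beta V_s}$ factorizes with constant $2$. Hence each update in Fig. 1 multiplies $\mathrm{KL}(\nu\|\pi)$ by at most $1-1/(2n)$.

*Proof:* By continuity, assume that $\nu$ has full support. Let $\nu_i$ and $\pi_i$ be the marginals. We first show

$$\sum_i\mathrm{KL}(\nu_i\|\pi_i)\le(1+\eta)\,\mathrm{KL}(\nu\|\pi).\tag{14}$$

Put $\alpha=1/(1+\eta)$ and $h_i=\nu_i/\pi_i-1$. For $0\le r\le1$, define

$$\psi(r)=\ln\mathbb E_\pi\prod_i(1+rh_i)^\alpha.$$

Reweighting $\pi$ by this product gives another distribution of the form (13). Taking moments under it, with $u_i=h_i/(1+rh_i)$, Lemma 4 gives

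$$\psi''(r)=\alpha^2\operatorname{Var}\Big(\sum_iu_i\Big)-\alpha\sum_i\mathbb Eu_i^2\le0.$$

Since $\psi(0)=\psi'(0)=0$, we get $\psi(1)\le0$. Now apply the inequality $\mathrm{KL}(\nu\|\pi)\ge\mathbb E_\nu\varphi-\ln\mathbb E_\pi e^\varphi$ to $\varphi=\alpha\sum_i\ln(\nu_i/\pi_i)$. This proves (14).

Fixing the plans of some agents also preserves the form (13). Let $A_k$ be the best constant in (1) valid for all such distributions with $k$ agents left free. Then $A_1\le1$.

For $k\ge2$, let $\mathcal E$ denote the sum on the right of (1). Sum the chain rule

$$\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(\nu_i\|\pi_i)+\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot\mid x_i)\,\|\,\pi(\cdot\mid x_i)\big)$$

over the free agents. Bound the first terms by (14) and the second terms using $A_{k-1}$. Each summand of $\mathcal E$ appears $k-1$ times, so

$$(k-1-\eta)\,\mathrm{KL}(\nu\|\pi)\le(k-1)A_{k-1}\,\mathcal E.$$

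It follows that, for small $c_0$,

$$A_n\le\prod_{k=1}^{n-1}\frac1{1-\eta/k}\le e^{2\eta(1+\ln n)}\le2.\quad■$$

The next theorem treats log-linear learning on the original objective.

**Theorem 2:** Assume the model of Section IV, with $s$ as in (5). The distribution $\pi\propto e^{\beta V}$ factorizes with the following constant $A$.

- (a) If $f$ is quadratic, $\nabla^2f\preceq LI$ and $\beta Ls^2\le1/2$, then $A=2$.
- (b) If $f$ has an $L$-Lipschitz gradient and $\beta Ls^2\le1/2$, then $A=2\exp(m\beta Ls^2)$.
- (c) If $f$ is $G$-Lipschitz, then $A=2\exp\big(\tfrac12(\beta sG)^2+\beta sG\sqrt m\big)$.

*Proof:* We use the Holley–Stroock argument [6]. Put $\Psi(\varphi,c)=\varphi\ln(\varphi/c)-\varphi+c\ge0$. By homogeneity, (1) is equivalent to

$$\inf_{c>0}\mathbb E_\pi\Psi(\varphi,c)\le A\sum_i\ \inf_{c(x_{-i})>0}\mathbb E_\pi\Psi(\varphi,c)\qquad\text{for all }\varphi\ge0.$$

All integrands are nonnegative. Therefore, changing $\ln\pi$ by a function whose range has length $\omega$ multiplies the constant by at most $e^\omega$. Part (c) follows from (6) and Theorem 1.

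For (a) and (b), put $\lambda=\beta L$, which we may take positive. The convex conjugate $(\beta f)^*$ is $(1/\lambda)$-strongly convex. Hence

$$F_0=\big((\beta f)^*-\tfrac12s^2|\cdot|^2\big)^*$$

is convex, and its gradient is Lipschitz with constant $\lambda/(1-\lambda s^2)\le2\lambda$. Conjugation also gives

$$\beta f(y)=\min_z\big[F_0(z)+|y-z|^2/(2s^2)\big].$$

The bracket has curvature between $s^{-2}$ and $s^{-2}+2\lambda$ in $z$. Comparing it with quadratics centered at its minimizer yields

$$(1+2\lambda s^2)^{-m/2}\le e^{\beta f(y)}\,\mathbb Ee^{-F_0(y+sg)}\le1.$$

So Theorem 1, applied to the cost $F_0/\beta$, gives (b) with $\omega\le m\lambda s^2$. If $f$ is quadratic, then so is $F_0$, and the middle expression does not depend on $y$. Then $\omega=0$, which gives (a). ■

Part (a) yields a spectral criterion for Ising models that ignores the negative eigenvalues.

**Corollary 2:** Let $J$ be a symmetric $n\times n$ matrix with zero diagonal and $\lambda_{\max}(J)\le c_0/(8\ln n)$. For every field $h$, the distribution proportional to $\exp(\frac12\sigma^\top J\sigma+h^\top\sigma)$ on $\{-1,1\}^n$ factorizes with constant $2$.

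*Proof:* Write $(\delta/8)I-J=B^\top B$. Each column of $B$ has squared norm $\delta/8$. On the cube, $\sigma^\top J\sigma$ equals $-|B\sigma|^2$ plus a constant. Apply Theorem 2(a) with $y=B\sigma$, $\beta=L=1$ and $\rho^2=\delta/2$. ■

### D. Solution Quality

It remains to choose the temperature.

**Theorem 3:** Assume the model of Section IV, with $\rho=U/n$ and $s$ as in (5). Put $H=n\ln K$, $\Delta=V^*-V(x^0)$ and $\mathrm{err}_T=V^*-\mathbb EV(x^T)$. Let $G,L>0$.

(a) If $f$ is $G$-Lipschitz, softened learning with $\beta=\sqrt{2H}/(sG)$ gives

$$\mathrm{err}_T\le O\Big(GU\sqrt{\frac{(\ln K+m/n)\ln n}{n}}\Big)+\Delta e^{-T/(2n)}.$$

(b) If $f$ is quadratic and $\nabla^2f\preceq LI$, unsoftened learning with $\beta=1/(2Ls^2)$ gives

$$\mathrm{err}_T\le O\Big(\frac{LU^2\ln K\,\ln n}{n}\Big)+\Delta e^{-T/(2n)}.$$

(c) If $f$ has an $L$-Lipschitz gradient, unsoftened learning with $\beta=1/(2mLs^2)$ gives

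$$\mathrm{err}_T\le O\Big(\frac{mLU^2\ln K\,\ln n}{n}\Big)+\Delta e^{-T/(4n)}.$$

(d) If $f$ is $G$-Lipschitz, $m=O(\ln n)$, and $K$ and $\xi>0$ are fixed, unsoftened learning with $\beta=2H/(\xi GU)$ gives

$$\mathrm{err}_T\le\xi GU+\Delta e^{-T/\mathrm{poly}(n)}.$$

*Proof:* For (a), by (6) the range of $V-V_s$ has length at most $\omega=\frac12\beta s^2G^2+sG\sqrt m$. Apply (3) to $V_s$, using Theorem 1. This gives

$$\mathrm{err}_T\le2H/\beta+2\omega+\Delta e^{-T/(2n)}\le3sG(\sqrt H+\sqrt m)+\Delta e^{-T/(2n)}.$$

Now substitute $s^2=U^2\ln n/(c_0n^2)$.

For the other parts, apply (3) to $V$, using Theorem 2. In (b), $A=2$. In (c), $A\le2\sqrt e<4$. In (d), $\beta sG=O(\sqrt{\ln n})$, so $\ln A=O(\ln n)$. ■

## VII. Tightness

We now show that the logarithm in (5) cannot be removed. This lower bound concerns mixing. We do not claim that the error rates of Theorem 3 are optimal.

**Theorem 4:** Let $n=q^8$, with $q$ a sufficiently large even integer. There is an instance with two plans per agent, zero utilities, $f(y)=|y|^2/2$, $\beta=1$ and $\rho^2=400/\ln n$ with the following property. From some initial plan, log-linear learning stays at total variation distance at least $1/4$ from equilibrium for all $T\le e^{\sqrt n}/32$.

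*Proof:* Put $m=q^6$, $N=q^2-1$ and $\kappa=100/\ln n$. Every agent chooses a sign. Resource $j$ has $N$ private agents, whose signs sum to $z_j$. There are also $m$ shared agents, whose signs sum to $h\sqrt m$. Set

$$y_j=\sqrt\kappa\,(z_j-h).$$

There are $m(N+1)=n$ agents, and changing any one sign moves $y$ by $2\sqrt\kappa=\rho$.

Summing out the private agents gives each configuration of the shared agents a weight proportional to $p(h)^m$, where

$$p(h)=\mathbb E\,e^{-\kappa(z-h)^2/2}=\mathbb E[\cos^Nt\,\cos(ht)].$$

Here $z$ is a sum of $N$ fair signs, and $t$ is centered Gaussian with variance $\kappa$.

We compare $h=1$ with $h=0$, using $p(1)-p(0)=\mathbb E[\cos^Nt\,(\cos t-1)]$. Since $N$ is odd, the integrand is positive where $\cos t<0$. Elsewhere it is at least $-1/N$. On the interval $|t-\pi|\le N^{-1/2}$ it is at least $1/2$, and the density of $t$ there is at least $e^{-9/\kappa}=n^{-0.09}$. For large $n$, therefore,

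$$p(1)-p(0)\ge N^{-1/2}n^{-0.09}-1/N\ge1/N.\tag{15}$$

As $p(1)\le1$, we get $p(0)/p(1)\le1-1/N$.

Both $h=0$ and $h=1$ are attainable, because $r=\sqrt m$ is even. The ratio of their numbers of configurations is at most $\big(\frac{r+1}{r-1}\big)^{r/2}\le8$. Hence the equilibrium satisfies

$$\frac{\pi(h=0)}{\pi(h>0)}\le8e^{-m/N}\le8e^{-\sqrt n}.$$

Start the chain from $\pi(\cdot\mid h>0)$. At every step its law is at most $\pi/\pi(h>0)$ pointwise. It thus visits $h=0$ within $e^{\sqrt n}/32$ steps with probability at most $1/4$. By averaging, the same holds from some fixed initial plan with $h>0$.

The chain cannot reach $h\le0$ without visiting $h=0$. By symmetry, $\pi(h\le0)\ge1/2$, which proves the claim. ■

This instance shows that four results are sharp up to constant factors.

- **Theorem 1.** Up to an additive constant, $|y|^2/2$ is the softening of $|y|^2$ at radius $1/\sqrt2=\rho\sqrt{(\ln n)/800}$.
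- **Theorem 2(a).** The instance has $\beta L\rho^2=400/\ln n$.
- **Corollary 1.** By (15), the even function $p$ is not log-concave. It is proportional to the density of a sum of $N$ signs plus Gaussian noise of variance $1/\kappa\ge(\ln N)/25$.
- **Corollary 2.** As an Ising model with zero diagonal, the instance has $\lambda_{\max}(J)\le100/\ln n$.

## VIII. Related Work

Price-based planning has advanced since [1]. Bonnans et al. [7] obtain error $O(1/n)$ for smooth costs in any dimension with a stochastic Frank–Wolfe method. Dubois-Taine et al. [8] reduce the number of local calls under affine constraints. These methods need only a maximizing local planner. Our results concern a different process, and they control the whole distribution of its plans.

Log-linear learning is due to Blume [2] and is widely used in multi-agent control [3]. General finite-time bounds are exponential in the number of players [9]. Fast convergence is known for modified dynamics in symmetric and semi-anonymous games [10], [11]. Fast sampling is known for congestion games with matroid-like structure [12]. Recent work studies truncated noise as a way to escape poor equilibria [13]. Theorem 1 requires no symmetry among agents and no combinatorial structure in their plans.

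The closest mixing results concern Ising models. Bauerschmidt and Bodineau [14], Eldan, Koehler and Zeitouni [15], and Anari et al. [16] work under the condition $\lambda_{\max}(J)-\lambda_{\min}(J)<1$. Negative outliers have been handled by a different algorithm, at a cost exponential in their total size [17]. Glauber dynamics has been analyzed for certain models with one such outlier [18].

For binary agents with quadratic costs, the spectral width can be of order $n\beta L\rho^2$. In the worst case the width condition thus needs $\beta L\rho^2=O(1/n)$, where the error term $2H/\beta$ does not vanish under the scaling of [1]. Theorem 2(a) enlarges this range by a factor of order $n/\ln n$. Corollary 2 allows any number of negative eigenvalues of any size, although it asks more of $\lambda_{\max}$ than the width condition does.

Several ideas in the proof come from earlier work.

- Duplicating a spin system is a classical device [19], and Morris and Sinclair [20] exchange coordinates between two solutions in their analysis of the knapsack walk.
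- Lemma 1 is modeled on the coordinate-by-coordinate bound for the smoothing parameter of a lattice [21], where a radius of order $\sqrt{\ln n}$ also appears.
- Using an auxiliary Gaussian variable with a log-concave marginal follows [14].
- The passage from variance bounds under all product reweightings to entropy contraction is due to Anari et al. [16]. We included its proof for completeness.

To our knowledge, the cosine estimate of Lemma 1, the variance inequalities derived from it, and the resulting sharp thresholds are new.
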